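\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand*{\QED}{\hfill\ensuremath{\blacksquare}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\tr}{\tilde{\mathbf{r}}}

\begin{document}
\begin{center}
{\large\scshape A Short Proof that Consensual Aggregation is Stable under Random Projection}\\
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The main theorem of \cite{has2022} states that a kernel-based consensual aggregation changes little, with high probability, when its features are replaced by a Gaussian random projection. We give a short proof, made of one identity and one moment estimate for a single chi-square variable. It needs no Johnson-Lindenstrauss Lemma, no maximum over the sample and no independence of the observations. It yields the original constant, and removes the sample size from the required dimension. The printed statement needs two corrections, and an explicit example shows that both are unavoidable: the bound on the machines must apply to the Euclidean distance between prediction vectors, and kernels of exponent larger than one require a further condition when the bandwidth is very large.
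\end{abstract}

\section{Introduction}

Consensual aggregation combines several predictors, or {\it machines}, by averaging the responses of the training points at which the machines behave as they do at the query point. The idea goes back to \cite{moj1999} in classification. It was carried over to regression by \cite{cobra}, and to smooth kernels by \cite{has2021}. To handle a large number $M$ of machines, \cite{has2022} multiplies the vector of predictions by a Gaussian matrix with $m<M$ columns before aggregating. Theorem~1 of that paper gives a value of $m$ beyond which this changes the prediction by at most $\varepsilon$, with probability at least $1-\delta$.

The original proof is the only one we know of. It bounds the error by the largest relative change among the $n$ kernel weights, and decouples this maximum using the independence of the sample. It then controls each distance by the lemma of \cite{JL1984} (J-L), converts the distortion of a distance into that of a weight, and inverts this relation approximately for small $\varepsilon$.

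The observation behind this paper is that no maximum has to be taken. The error is at most an {\it average} of the relative changes, and the coefficients of this average do not depend on the projection. By convexity, a moment bound for one term is then a moment bound for the average, whatever the dependence between the terms. What remains is a computation with one chi-square variable.

Several ingredients are borrowed. The bound by an average is an intermediate line in the proof of \cite{has2022}, which we rederive from a one-line identity. Combining the inequalities of Markov and Jensen is a standard device, and the chi-square Laplace transform is the usual tool in proofs of the J-L Lemma (see \cite{DG2003}). That averaged quantities survive projection into a dimension free of $n$ is known from \cite{BFN2019} for moments of the distortion, and from \cite{backurs2024} for Gaussian and exponential kernel density estimates. The latter guarantee is additive, so it does not directly control a ratio whose denominator may be small. In a related direction, \cite{LST2018} bound the effect of a random log-likelihood on a Bayesian posterior by moments of the perturbation.

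Section~\ref{sec:method} recalls the method. Section~\ref{sec:theory} states the theorem and compares it with the printed one. Section~\ref{sec:example} gives the example that forces the two corrections, and Section~\ref{sec:conclusion} concludes. All proofs are in Section~\ref{sec:proofs}.

\section{The aggregation method}
\label{sec:method}

\subsection{Notation}
The training data are $(X_1,Y_1),\dots,(X_n,Y_n)\in\R^d\times\R$, and the query point is $X\in\R^d$. The observations are iid in \cite{has2022}, but here their joint law is arbitrary. The machines $r_1,\dots,r_M$ define the prediction vector $\br(x)=(r_1(x),\dots,r_M(x))$. We write $\|\cdot\|$ for Euclidean norms. Given $\alpha\geq0$ and $\sigma>0$, the kernel of bandwidth $h>0$ is
$$K_h(t)=\exp\big(-(t/h)^\alpha/\sigma\big),\qquad t\geq0.$$

\subsection{Random projection: two chi-square estimates}
Let $G$ be an $M\times m$ matrix of independent $\mathcal N(0,1/m)$ entries, independent of the data, the query point and the machines. The projected features are $\tr(x)=\br(x)G$. For a fixed unit row vector $v$, the coordinates of $vG$ are independent $\mathcal N(0,1/m)$ variables, so $m\|vG\|^2\sim\chi^2(m)$. We need only the following elementary facts about this law.

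\begin{prop}
\label{prop:chi}
If $mQ\sim\chi^2(m)$, then for every $\lambda\geq0$,
$$\E\, e^{\lambda(1-Q)}\leq e^{\lambda^2/m}\qquad\text{and}\qquad \E\, Q^\lambda\leq(1+\lambda/m)^\lambda\leq e^{\lambda^2/m}.$$
\end{prop}

\subsection{Aggregation on random projected features}
The {\it full} and {\it projected} predictions at $X$ are, respectively,
$$g=\frac{\sum_{i=1}^nY_iK_h(\|\br(X)-\br(X_i)\|)}{\sum_{i=1}^nK_h(\|\br(X)-\br(X_i)\|)},\qquad
\tilde g=\frac{\sum_{i=1}^nY_iK_h(\|\tr(X)-\tr(X_i)\|)}{\sum_{i=1}^nK_h(\|\tr(X)-\tr(X_i)\|)}.$$
They are written $g_n(\br(X))$ and $g_n(\tr(X))$ in \cite{has2022}.

\section{Theoretical performance}
\label{sec:theory}

Theorem~1 of \cite{has2022} assumes that the response and the machines are bounded by $R_0$. It asserts that $\Prob(|g-\tilde g|>\varepsilon)\leq\delta$ whenever
\begin{equation}
\label{eq:printed}
m\geq C_1\frac{\log[2/(1-\sqrt[n]{1-\delta})]}{h^{2\alpha}\varepsilon^2},\qquad C_1=\frac{3(2+\alpha)^2(2R_0)^{2(1+\alpha)}}{\sigma^2}.
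\end{equation}
Its proof uses the bound on the machines in the form $\|\br(x)-\br(x')\|\leq2R_0$. We allow any bound $D$ on these distances.

\begin{theorem}
\label{thm:main}
Let $R_0,D>0$, and suppose that $|Y_i|\leq R_0$ and $\|\br(X)-\br(X_i)\|\leq D$ almost surely for all $i$. Let $n\geq1$, $h,\varepsilon>0$, $\delta\in(0,1)$ and
\begin{equation}
\label{eq:m}
m\geq3(2+\alpha)^2\kappa^2\log(2/\delta),\qquad\text{where }\ \kappa=\frac{2R_0D^\alpha}{\sigma h^\alpha\varepsilon}.
\end{equation}
If both $\alpha>1$ and $\kappa<1$, suppose also that
\begin{equation}
\label{eq:extra}
\Big(1+\frac{\alpha\log(2/\delta)}{m}\Big)^{\alpha/2}\leq1+\frac1{5\kappa}.
\end{equation}
Then $\Prob(|g-\tilde g|>\varepsilon)\leq\delta$.
\end{theorem}

For $D=2R_0$, condition \eqref{eq:m} is exactly
$$m\geq C_1\frac{\log(2/\delta)}{h^{2\alpha}\varepsilon^2}.$$
This follows from \eqref{eq:printed}, because $1-\sqrt[n]{1-\delta}\leq\delta$. We thus recover the original conclusion with the original constant, and the factor of order $\log(2n/\delta)$ improves to $\log(2/\delta)$.

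The printed statement cannot be proved word for word, since it is false in two respects. These are the only points at which Theorem~\ref{thm:main} asks for more.
\begin{itemize}
\item {\it The bound on the machines.} If $\|\br\|\leq R_0$, then $D=2R_0$ is valid. If one only knows that $|r_k|\leq R_0$ for each $k$, the theorem applies with $D=2R_0\sqrt M$, which multiplies $C_1$ by $M^\alpha$. No factor of smaller order suffices.
\item {\it Large bandwidths when $\alpha>1$.} Condition \eqref{eq:extra} is imposed only when $\varepsilon h^\alpha>2R_0D^\alpha/\sigma$. It is therefore absent for small $\varepsilon$, the case treated by the original proof. It cannot be dropped, and its order in $\kappa$ and $\delta$ is optimal.
\end{itemize}
Both claims of necessity are established in Section~\ref{sec:example}.

\begin{remark}
For $1<\alpha\leq2$, which includes the Gaussian kernel, \eqref{eq:m} bounds the left side of \eqref{eq:extra} by $1+1/(24\kappa^2)$. Hence \eqref{eq:extra} is automatic for $\kappa\geq1/4$. For these kernels, this covers every nontrivial case $\varepsilon<2R_0$ in which the original proof can invoke the J-L Lemma: the distortion $\delta_0$ chosen there is below $1$ only if $\kappa>(\log2)/(1+\alpha/2)>1/4$.
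\end{remark}

\section{An example with two observations}
\label{sec:example}

This section plays no part in the proof of Theorem~\ref{thm:main}. Take $\alpha>0$, $n=2$, $R_0=\sigma=1$ and $\varepsilon=1/4$. Let $X,X_1,X_2$ be independent and uniform on $[-1,1]$. For a nonzero $a\in\R^M$, put
$$Y_i=\operatorname{sign}(X_i),\qquad \br(x)=\operatorname{sign}(x)\,a,\qquad D=2\|a\|,$$
so that $\kappa=8(D/h)^\alpha$.

\begin{prop}
\label{prop:lower}
In this model, for all $h\geq D$ and $m\geq1$,
$$\Prob(|g-\tilde g|>\varepsilon)>\exp\big(-3m(16/\kappa)^{2/\alpha}\big).$$
\end{prop}

The conclusion $\Prob(|g-\tilde g|>\varepsilon)\leq\delta$ therefore fails for $m=1$ and $\delta=\exp(-3(16/\kappa)^{2/\alpha})$. Since $1-\sqrt{1-\delta}\geq\delta/2$, the threshold in \eqref{eq:printed} is then at most
$$16\,C_1h^{-2\alpha}\log(4/\delta)=O(D^{-2}h^{2-2\alpha}),$$
with a constant depending only on $\alpha$. In each of the following cases it tends to zero, so that $m=1$ eventually satisfies \eqref{eq:printed}.
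\begin{itemize}
\item Take $a=(1,\dots,1)$, $h=D=2\sqrt M$ and $M\to\infty$. Each machine is bounded by $R_0$, and the threshold is $O(M^{-\alpha})$. Under coordinatewise bounds the printed statement is thus false, even if $C_1$ is multiplied by a factor $o(M^\alpha)$.
\item Take $\alpha>1$, $a=(1,0)$ and $h\to\infty$. Now $\|\br\|\leq R_0$, and the threshold is $O(h^{2-2\alpha})$. A further condition is thus needed even under the Euclidean bound.
\end{itemize}
Finally, for $\kappa<1$, condition \eqref{eq:extra} holds once $m\geq c_\alpha\kappa^{2/\alpha}\log(2/\delta)$, where $c_\alpha=\alpha5^{2/\alpha}/(1-(5/6)^{2/\alpha})$. Proposition~\ref{prop:lower} shows that $m>\frac13(\kappa/16)^{2/\alpha}\log(1/\delta)$ is necessary. For $\delta\leq1/2$, the two agree up to a factor depending only on $\alpha$.

\section{Conclusion}
\label{sec:conclusion}

To preserve a consensual prediction, a random projection only has to preserve the kernel weights on average. This reduces the stability theorem to a one-dimensional moment estimate. It also shows that, for a given bandwidth, the projected dimension need not grow with the sample size, and that the guarantee holds for every fixed dataset and query point satisfying the bounds.

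\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:chi}}
With $k=m/2$, the variable $kQ$ has the gamma law of shape $k$ and scale $1$, so
$$\E\, e^{-\lambda Q}=(1+\lambda/k)^{-k}\qquad\text{and}\qquad\E\, Q^\lambda=\frac{\Gamma(k+\lambda)}{k^\lambda\,\Gamma(k)}.$$
The first bound follows from $\log(1+x)\geq x-x^2/2$ for $x\geq0$. For the second, a gamma variable $T$ of shape $t$ and scale $1$ satisfies $(\log\Gamma)'(t)=\E\log T\leq\log\E T=\log t$. Integrating, and using the concavity of the logarithm once more,
$$\log\E\, Q^\lambda\leq\int_0^\lambda\log(1+s/k)\,ds\leq\lambda\log(1+\lambda/m)\leq\lambda^2/m.$$
\QED

\subsection{Proof of Theorem~\ref{thm:main}}
We condition on everything except $G$. Put
$$\beta=\alpha/2,\qquad\theta=\varepsilon/(2R_0),\qquad p=2\log(2/\delta)>1,$$
so that \eqref{eq:m} reads $m\geq6p(1+\beta)^2\kappa^2$. Both $g$ and $\tilde g$ lie in $[-R_0,R_0]$, and they coincide if $\alpha=0$. We may therefore assume $\theta<1$ and $\beta>0$.

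The $i$th kernel weight in $g$ is $e^{-u_i}$, where $u_i=\|\br(X)-\br(X_i)\|^\alpha/(\sigma h^\alpha)\leq\theta\kappa$. The projection multiplies it by
$$\rho_i=e^{u_i(1-Q_i^\beta)},\qquad Q_i=\|v_iG\|^2,$$
where $v_i$ is the unit vector along $\br(X)-\br(X_i)$ (any unit vector if the difference is zero). Thus $mQ_i\sim\chi^2(m)$.

\medskip
\noindent{\bf Reduction to one weight.} Let $w_i=e^{-u_i}/\sum_je^{-u_j}$. The definition of $\tilde g$ says that $\sum_iw_i\rho_i(Y_i-\tilde g)=0$, whence
$$g-\tilde g=\sum_{i=1}^nw_i(1-\rho_i)(Y_i-\tilde g).$$
Put $Z_i=1+|1-\rho_i|/\theta$. As $|Y_i-\tilde g|\leq2R_0$, the event $|g-\tilde g|>\varepsilon$ forces $\sum_iw_iZ_i>2$. The $w_i$ do not depend on $G$, so Markov's inequality and the convexity of $z\mapsto z^p$ give
\begin{equation}
\label{eq:markov}
\Prob(|g-\tilde g|>\varepsilon)\leq2^{-p}\sum_{i=1}^nw_i\,\E Z_i^p.
\end{equation}

\medskip
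\noindent{\bf The moment of one weight.} Drop the index $i$. We show that each of the events $\{Q\leq1\}$ and $\{Q>1\}$ contributes at most $(6/5)^p$ to $\E Z^p$. We use Proposition~\ref{prop:chi}, the bound $e^{1/6}\leq6/5$, and Bernoulli's inequality $1+s(y-1)\leq y^s$, valid for $y\geq0$ and $s\geq1$.

On $\{Q\leq1\}$, we have $\rho\geq1$ and $1-Q^\beta\leq1-Q^{1+\beta}\leq(1+\beta)(1-Q)$. Hence
$$Z\leq\rho^{1/\theta}\leq e^{\kappa(1+\beta)(1-Q)},$$
and the contribution is at most $e^{p^2\kappa^2(1+\beta)^2/m}\leq e^{p/6}$.

On $\{Q>1\}$, the inequality $1-e^{-x}\leq x$ gives
$$Z\leq1+\kappa(Q^\beta-1).$$
If $\kappa\geq1$, the right side is at most $Q^{\kappa\beta}$, and the contribution is at most $e^{p^2\kappa^2\beta^2/m}\leq e^{p/6}$. If $\kappa<1$, the triangle inequality bounds the $L^p$ norm of the right side by $1-\kappa+\kappa(1+p\beta/m)^\beta$, which is at most $6/5$ by \eqref{eq:extra}. That condition is assumed when $\alpha>1$. When $\alpha\leq1$ it follows from \eqref{eq:m}, since then $\beta/(1+\beta)^2\leq2/9$ and
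$$\Big(1+\frac{p\beta}m\Big)^\beta\leq\Big(1+\frac1{27\kappa^2}\Big)^{1/2}\leq1+\frac1{5\kappa}.$$

Thus $\E Z_i^p\leq2(6/5)^p$ for every $i$. As $9/25<1/e$, inequality \eqref{eq:markov} yields
$$\Prob(|g-\tilde g|>\varepsilon)\leq2(3/5)^p=2(9/25)^{\log(2/\delta)}\leq\delta.$$
Taking the expectation over the conditioning variables completes the proof.
\QED

\subsection{Proof of Proposition~\ref{prop:lower}}
Let $u=(D/h)^\alpha=\kappa/8\leq1$ and $Q=\|aG\|^2/\|a\|^2$. With probability $1/2$, and independently of $G$, we have $Y_1\neq Y_2$. One training feature then equals $\br(X)$ and the other lies at distance $D$ from it, so
$$|g-\tilde g|=\big|\tanh(uQ^{\alpha/2}/2)-\tanh(u/2)\big|.$$
If $Q\geq(2/u)^{2/\alpha}$, this is at least $\tanh(1)-\tanh(1/2)>1/4$. Now $mQ\geq N^2$ for a standard normal variable $N$. Put $x=\sqrt m\,(2/u)^{1/\alpha}\geq1$. Then
$$\Prob(|g-\tilde g|>1/4)\geq\tfrac12\Prob(|N|\geq x)\geq\Prob(x\leq N\leq2x)\geq\frac{e^{-2x^2}}{\sqrt{2\pi}}>e^{-3x^2},$$
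and $x^2=m(16/\kappa)^{2/\alpha}$.
\QED

\end{document}
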